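# A SHARP LOWER BOUND FOR STOPPING BOUNDARIES IN CLINICAL TRIALS WITH A RANDOM HORIZON

Claude

*Autonomous unpublished manuscript*

## Summary

Two treatments are tested on pairs of patients until a stopping rule selects one of them for everybody who remains. The total number of pairs is random, has a finite mean, and is independent of the treatment effect and the responses. We show that the Bayes rule acts at each time exactly like the Bayes rule for some fixed horizon, and that this planning horizon can be chosen never to decrease. This holds for normal responses, and for dichotomous responses with known average log odds, under symmetric priors with exponential moments. It yields a sharp lower bound on later values of the boundary in terms of earlier ones. For two-point symmetric priors, the boundary can jump upward by any amount, but passing downward through level $k$ takes a time exponential in $k$. An example shows that the main theorem does not extend to all exchangeable priors.

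AMS *subject classifications*: Primary 60G40, 62C10, 62L15.

*Key words and phrases*: Clinical trials, random horizon, stopping boundaries, total positivity.

## 1. Introduction.

In the model of Anscombe (1963), a *testing phase*, in which patients are treated in pairs, is followed by a *utility phase*, in which all receive the apparently better treatment. Simons' random horizon paper, cited below as [S], lets the total number $M$ of pairs be random. Suppose the success probabilities are $(a,b)$ or $(b,a)$, each with probability one-half. Theorem 1 of [S] says that testing should stop once the difference in successes reaches a boundary $\kappa_n$ in absolute value, and that

$$\kappa_{n+1}-\kappa_n\ge -1. \tag{1}$$

It also suggests, without proof, that these increments have no universal upper bound. The quantitative theory in [S] is for geometric $M$, where the boundary is constant.

Our objective is to find how far (1) can be improved when the distribution of $M$ is arbitrary. The answer is that *no random horizon makes the boundary fall faster than a fixed horizon does*. Write $\kappa_n^N$ for the boundary when the horizon is known to be $N$. For the two models of Section 2, which include all two-point symmetric priors, Theorem 1 gives

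$$\kappa_n=\kappa_n^{N_n},\qquad N_0\le N_1\le N_2\le\cdots .$$

Thus a boundary which is once above a fixed horizon boundary never again passes below it. Theorem 2 shows that the resulting bound is the only constraint linking the values of the boundary at two given times.

For two-point priors the bound is explicit. Put

$$\Delta=a-b>0,\qquad \alpha=\tfrac12\log\frac{a(1-b)}{b(1-a)}.$$

A fall from level $k+1$ to level $k-1$, which (1) would allow in two steps, needs more than $\Delta^{-1}\sinh 2k\alpha$ steps, while upward jumps of every size occur (Theorem 3). Conversely, every staircase which descends to zero and spends at least $\Delta^{-1}(\sinh 2k\alpha+k)$ steps at each intermediate level $k$ is exactly the optimal boundary for some horizon (Theorem 4). Theorem 5 extends the logarithmic approximation in Corollary 2 of [S] to all horizons, with a bounded error. Its corollary identifies, up to a bounded distance, all boundaries of unbounded horizons.

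The fixed horizon problem was studied by Chernoff and Petkau (1981) for normal responses, and by Bather and Simons (1985) and Simons (1986) for dichotomous ones. Apart from [S], the closest work is that of Jobjörnsson and Christensen (2018). They formulate the Brownian problem with a general random horizon and solve some special cases explicitly. Campbell, Gaitsgori, Groenewald and Karatzas (2025) treat a related testing problem with a random deadline, and give sufficient conditions for a transformed boundary to be monotone.

Quah and Strulovici (2013) compare stopping rules when one discount function is more patient than another *at all times*. Lemma 2 below is a comparison of that kind. It does not give Theorem 1, because a random horizon can be less patient than its planning horizon in the near future and more patient later. That case is handled by Lemma 3, which appears to be new.

## 2. General mathematical formulation.

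Let $\xi_i$ be the difference between the responses in the $i$th pair, and let $X_n=\xi_1+\cdots+\xi_n$. Given a parameter $\theta$, the pairs are independent and $\xi_i$ has mean $d(\theta)$. Two models are treated together.

**(B)** The responses are independent successes or failures, with $\operatorname{logit}p_1=\eta+\theta$ and $\operatorname{logit}p_2=\eta-\theta$, where $\eta$ is known. Here $d(\theta)=p_1-p_2$.

**(N)** The observed differences are normal with mean $d(\theta)=\theta$ and variance one.

The prior $G$ of $\theta$ is symmetric about zero, is not concentrated at zero, and has an everywhere finite moment generating function. The two-point prior of [S] is model (B) with $\theta=\pm\alpha$.

The horizon $M$ is a nonnegative integer with $0<E(M)<\infty$, independent of $\theta$ and of the responses. Put

$$q_n=P(M>n),\qquad g_n=E(M-n)^+=q_n+q_{n+1}+\cdots .$$

Call the time $n$ *live* if $q_n>0$, and then put

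$$\mu_n=g_{n+1}/q_n=E(M-n-1\mid M>n).$$

A patient given the inferior treatment loses $|d(\theta)|$. As in Section 2 of [S], the expected loss of a stopping time $\tau$ is a constant minus $E\{g_\tau|E_\tau d(\theta)|\}$, where $E_\tau$ denotes posterior expectation.

Let $\mathbb P,\mathbb E$ refer to $\theta=0$. In both models the likelihood ratio is $\exp\{\theta X_n-n\Lambda(\theta)\}$, where $\Lambda(\theta)=\log\mathbb E e^{\theta\xi_1}$ is even. So one must maximize $\mathbb E\{g_\tau s_\tau(|X_\tau|)\}$, where

$$s_n(x)=\int d(\theta)\,e^{\theta x-n\Lambda(\theta)}\,G(d\theta).$$

This function is odd, continuous, strictly increasing and unbounded, and $\mathbb E s_{n+1}(x+\xi_1)=s_n(x)$.

Under $\mathbb P$, the sequence $|X_n|$ is a Markov chain on $Z=\{0,1,\dots\}$ in (B), and on $Z=[0,\infty)$ in (N). Let $K$ be its transition operator and $K(z,y)$ its transition density. For $z\in Z$ put

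$$h_n(z)=Ks_{n+1}(z)-s_n(z)=2\,\mathbb E\,s_{n+1}\big((z+\xi_1)^-\big)\ge0 .$$

Note that $h_n(0)>0$.

Let $V_n(z)$ be the optimal expected reward from the state $(n,z)$. As in [S], all $z\in Z$ are admitted at every time. Replacing $M$ by $M\wedge T$ changes $V_n(z)$ and $KV_{n+1}(z)$ by at most

$$g_T\int|d(\theta)|e^{\theta z-n\Lambda(\theta)}G(d\theta),$$

which tends to zero as $T\to\infty$. Hence the dynamic equation $V_n=\max(g_ns_n,KV_{n+1})$ extends from bounded to general $M$. In terms of $W_n=V_n-g_ns_n$ it reads

$$W_n=(B_n-q_ns_n)^+,\qquad B_n=KW_{n+1}+g_{n+1}h_n. \tag{2}$$

Call $(n,z)$ a *stopping point* if $W_n(z)=0$. By Lemma 1 below, backward induction and truncation, $B_n$ is nonincreasing in $z$. In (N) it is also continuous. So the stopping points at time $n$ are those with $z\ge\kappa_n$, for a finite $\kappa_n\in Z$. Observe that $\kappa_n=0$ if and only if $g_{n+1}=0$.

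For live $n$ put $C_n=B_n/q_n$, so that stopping points satisfy $C_n(z)\le s_n(z)$. If $n+1$ is not live, then $C_n=0$ and $\mu_n=0$. Otherwise, with $\gamma=q_{n+1}/q_n\in(0,1]$,

$$C_n=\gamma K(C_{n+1}-s_{n+1})^++\mu_nh_n,\qquad \mu_n=\gamma(1+\mu_{n+1}). \tag{3}$$

The *fixed horizon* $N$ is the one with $g_n=(N-n)^+$. When $N$ is not an integer, this means that $M$ is one of the two adjacent integers and has mean $N$. Denote its boundary by $\kappa_n^N$ and its function $C_n$ by $F_n^N$, with $F_n^N=0$ whenever $N\le n+1$. Then

$$F_n^N=K(F_{n+1}^N-s_{n+1})^++(N-n-1)^+h_n. \tag{4}$$

By induction, $F_n^N(z)$ is convex and nondecreasing in $N$, and hence continuous in $N$. It tends to infinity with $N$. In (N) this is because $h_n>0$, and in (B) it follows from (4) by induction on $z$. So one can define the *break-even horizon*

$$\nu_n(z)=\max\{N:F_n^N(z)\le s_n(z)\}.$$

Thus $\nu_n(0)=n+1$, and $\kappa_n^N\le z$ if and only if $N\le\nu_n(z)$. For $N=\nu_n(z)$ one has $F_n^N(z)=s_n(z)$ and $\kappa_n^N=z$.

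Say that a function $\varphi$ on $Z$ *crosses upward* if $\varphi(z)>0$ implies $\varphi(z')\ge0$ for all $z'>z$. The next lemma is an instance of the variation diminishing property of totally positive kernels (Karlin, 1968).

**Lemma 1.** *If $\varphi$ is bounded and measurable and crosses upward, then $K\varphi-ch_n$ crosses upward for every $c\ge0$. Moreover, $h_n$ is nonincreasing, and $K$ preserves the class of bounded nonincreasing functions.*

**Proof.** Adjoin a point $y=-1$ of unit mass, and set $K(z,-1)=h_n(z)$ and $\varphi(-1)=-c$. We claim that the enlarged kernel satisfies

$$K(z,y')K(z',y)\le K(z,y)K(z',y')\qquad(z<z',\ y<y'). \tag{5}$$

In (B), $h_n$ vanishes except at zero. So the left side vanishes unless $y=z$ and $y'=z'=z+1$. In that case its factors are at most $1/2$, and those on the right are at least $1/2$, because $\mathbb P(\xi_1=0)\ge1/2$.

In (N), with $\phi$ the standard normal density,

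$$K(z,y)=2e^{-z^2/2}\phi(y)\cosh yz,\qquad h_n(z)=2e^{-z^2/2}\int_0^\infty e^{-yz}\phi(y)s_{n+1}(y)\,dy .$$

The ratio $\cosh yz'/\cosh yz$ is at least one and nondecreasing in $y\ge0$, while the integral decreases in $z$. This proves (5), and $h_n$ is nonincreasing in both models.

There is an initial segment of $\{-1\}\cup Z$ on which $\varphi\le0$ and beyond which $\varphi\ge0$. Let $\psi_-(z)$ and $\psi_+(z)$ be the integrals of $K(z,y)|\varphi(y)|$ over these two sets. By (5),

$$\psi_+(z)\psi_-(z')\le\psi_-(z)\psi_+(z').$$

So $\psi_+(z)>\psi_-(z)$ implies $\psi_+(z')\ge\psi_-(z')$, which is the first assertion. For a bounded nonincreasing $f$, apply that assertion with $c=0$ and $\varphi=t-f$, for every real $t$. □

## 3. The planning horizon.

**Theorem 1.** *In models* (B) *and* (N), *for every horizon distribution as in Section 2, there are finite numbers $N_0\le N_1\le\cdots$, indexed by the live times, such that*

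$$\kappa_n=\kappa_n^{N_n}\qquad\text{and}\qquad N_n\ge E(M\mid M>n).$$

*Moreover, if $n$ is live and $i\le n$, then*

$$\kappa_i\le\kappa_i^{N}\qquad\text{for } N=\nu_n(\kappa_n). \tag{6}$$

**Interpretation.** An investigator who does not know the horizon can behave optimally by using the tables for a known horizon. The horizon looked up may have to be revised during the trial, but only upward. Inequality (6) is a lower bound for $\kappa_n$ in terms of any earlier value $\kappa_i$.

**Proof.** Fix a live $n$, and put $z=\kappa_n$ and $N=\nu_n(z)$. We claim that for all $i\le n$,

$$\mu_i\le N-i-1\qquad\text{and}\qquad(C_i-s_i)^+\le(F_i^N-s_i)^+ . \tag{7}$$

First take $i=n$. If $z=0$, then $\mu_n=0$, $C_n=0$ and $N=n+1$, so (7) holds. If $z>0$, then

$$C_n(z)\le s_n(z)=F_n^N(z),\qquad F_n^N(z)>0. \tag{8}$$

In particular $N>n+1$. By Lemma 2 below, $\mu_n>N-n-1$ would contradict (8).

Next suppose $C_n(y)>F_n^N(y)$ for some $y<z$. Then $C_n(y)>\lambda F_n^N(y)$ for some $\lambda>1$. Lemma 3 below gives $C_n(z)\ge\lambda F_n^N(z)$, which again contradicts (8). So $C_n\le F_n^N$ up to $z$. Beyond $z$ the function $(C_n-s_n)^+$ vanishes. This proves (7) for $i=n$.

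If (7) holds for some $i\ge1$, then (3), (4) and $\gamma\le1$ give $\mu_{i-1}\le N-i$ and $C_{i-1}\le F_{i-1}^N$. So (7) holds for all $i\le n$, and (6) follows.

Now define

$$N_i=\inf\{\nu_n(\kappa_n):n\ge i,\ n\text{ live}\}.$$

This sequence is finite and nondecreasing. Since $N_i\le\nu_i(\kappa_i)$, one has $\kappa_i^{N_i}\le\kappa_i$. By continuity in $N$, (7) holds with $N=N_i$. Its second inequality gives $\kappa_i\le\kappa_i^{N_i}$, and its first gives $E(M\mid M>i)\le N_i$. □

**Lemma 2.** *Let $n$ be live and put $x=N-n-1$. If $\mu_n\ge x>0$, then $C_n\ge(\mu_n/x)F_n^N$.*

**Proof.** Use backward induction on $n$, with $N$ fixed. If $x\le1$, then $F_n^N=xh_n$, while $C_n\ge\mu_nh_n$.

If $x>1$, then $n+1$ is live and $\mu_{n+1}\ge\mu_n-1\ge x-1$. Put $\lambda=\mu_{n+1}/(x-1)\ge1$. The induction hypothesis gives

$$(C_{n+1}-s_{n+1})^+\ge(\lambda F_{n+1}^N-s_{n+1})^+\ge\lambda(F_{n+1}^N-s_{n+1})^+ .$$

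Also $\gamma\lambda\ge\gamma(1+\mu_{n+1})/x=\mu_n/x$. Now compare (3) with (4). □

The next lemma is the main step. It says that wherever $C_n/F_n^N$ exceeds one, this ratio can only increase with $z$. A comparison at the single point $\kappa_n$ therefore controls the whole continuation region.

**Lemma 3.** *For every live $n$, every $N$ and every $\lambda\ge1$, the function $C_n-\lambda F_n^N$ crosses upward.*

**Proof.** The assertion is trivial if $n\ge N-1$, since then $F_n^N=0$. It is also trivial if $n+1$ is not live, since then $C_n=0$. So assume that $x=N-n-1>0$, that $n+1$ is live, and that the assertion holds at time $n+1$ for all $\lambda\ge1$. Write $C,F,s$ for $C_{n+1},F_{n+1}^N,s_{n+1}$, and put

$$u=(C-s)^+,\qquad f=(F-s)^+ .$$

We first show that $u-\lambda f$ crosses upward for every $\lambda\ge1$. Suppose $u(z)>\lambda f(z)$ and $z'>z$. There is nothing to prove if $f(z')=0$. Otherwise, since $F$ is nonincreasing and $s$ is increasing,

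$$0\le\frac{s(z)}{F(z)}\le\frac{s(z')}{F(z')}<1 .$$

The inequality $u(z)>\lambda f(z)$ now says that $C(z)>\lambda'F(z)$, where

$$\lambda'=\lambda-(\lambda-1)\frac{s(z)}{F(z)}\ge1 .$$

The induction hypothesis, applied with $\lambda'$, yields

$$C(z')\ge\lambda'F(z')\ge\lambda F(z')-(\lambda-1)s(z').$$

Hence $u(z')\ge\lambda f(z')$, as required.

Now fix $\lambda\ge1$. If $\mu_n\ge\lambda x$, then $C_n-\lambda F_n^N\ge0$ everywhere, by Lemma 2. If $\mu_n<\lambda x$, use (3) and (4) to write

$$C_n-\lambda F_n^N=K(\gamma u-\lambda f)-(\lambda x-\mu_n)h_n .$$

The bounded function $\gamma u-\lambda f$ crosses upward, because $\lambda/\gamma\ge1$. Lemma 1 completes the proof. □

The bound (6) cannot be improved for any pair of times, under any of the priors considered.

**Theorem 2.** *In models* (B) *and* (N), *let $i<n$ and $y,z\in Z$, with $y>0$. There is a horizon for which $\kappa_i=y$ and $\kappa_n=z$ if and only if*

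$$y\le\kappa_i^N\qquad\text{for }N=\nu_n(z).$$

*The horizon can be chosen to take at most three values.*

**Proof.** If $n$ is live, necessity is (6). If not, then $z=0$ and $N=n+1$. The last live time $n'$ satisfies $i<n'<n$ and $\kappa_{n'}=0$, so (6) gives $y\le\kappa_i^{n'+1}\le\kappa_i^N$.

For sufficiency, note that $N\ge i+2$. Let $M$ be the fixed horizon $N$ with probability $\gamma>0$, and let $M=i+1$ otherwise. Then $g_j=\gamma(N-j)^+$ for $j>i$, so $\kappa_n=\kappa_n^N=z$ and $C_i=\gamma F_i^N$.

If $y=\kappa_i^N$, take $\gamma=1$. If $y<\kappa_i^N$, take $\gamma=s_i(y)/F_i^N(y)<1$. Then $C_i(y)=s_i(y)$, and so $\kappa_i=y$. □

## 4. Two-point symmetric priors.

Throughout this section the prior gives probability one-half to each of $(a,b)$ and $(b,a)$, where $0<b<a<1$. As in [S], put

$$\beta=\{ab(1-a)(1-b)\}^{1/2},\qquad v=ab+(1-a)(1-b),$$

so that $2\beta\sinh\alpha=\Delta$ and $2\beta\cosh\alpha=1-v$.

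Divide all functions of $z$ belonging to time $n$ by $\Delta e^{-n\Lambda(\alpha)}$, and extend them evenly to the integers. Then (2) becomes

$$W_n=(B_n-q_ns)^+,\qquad B_n=AW_{n+1}+\Delta g_{n+1}1_0, \tag{9}$$

where $1_0$ is the indicator of zero and

$$s(k)=\sinh|k|\alpha,\qquad Af(k)=\beta f(k-1)+vf(k)+\beta f(k+1).$$

Monotonicity in $k$ will always refer to $k\ge0$.

Now $F_n^N$ depends only on $x=N-n-1$, and is written $F_x$. Accordingly $\nu_n(k)=n+1+x_k$, where $0=x_0<x_1<\cdots$. Define

$$L_k=\frac1\Delta\sum_{i=1}^k\sinh2i\alpha .$$

**Theorem 3.** *Let $n,j,k\ge0$ and $t\ge1$ be integers. There is a horizon with $\kappa_n=k+1$ and $\kappa_{n+t}=j$ if and only if*

$$t>x_k-x_j .$$

*In particular, $\kappa_{n+1}-\kappa_n$ can be any positive integer. For $k>j$,*

$$L_k-L_j\ \le\ x_k-x_j\ \le\ L_k-L_j+\frac{k\tanh k\alpha}{\Delta}. \tag{10}$$

Estimates of this type for the fixed horizon thresholds go back to Bather and Simons (1985) and Simons (1986). A proof of (10) is included because the bound on differences and the identity (11) are both needed here.

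**Proof.** By Theorem 2, the horizon exists if and only if $\kappa_n^N>k$ for $N=n+t+1+x_j$. This says that $t+x_j>x_k$.

To prove (10), write $\langle f\rangle=\sum_if(i)\cosh i\alpha$ for finitely supported $f$. Then $\langle Af\rangle=\langle f\rangle$. Consider any horizon and live time $n$ for which $B_n(k)=q_ns(k)$ and $\kappa_{n+1}\le k$, where $k\ge1$. Then $B_n$ equals $W_n+q_ns$ on $|i|\le k$, and both $B_n$ and $W_n$ vanish elsewhere. Applying $\langle\cdot\rangle$ to (9) gives

$$\Delta q_n(\mu_n-L_k)=\langle W_n-W_{n+1}\rangle . \tag{11}$$

Put $D_x=(F_x-s)^+-(F_{x-1}-s)^+$. For the fixed horizon with $x=x_k$, (11) becomes

$$\Delta(x_k-L_k)=\langle D_{x_k}\rangle .$$

Since $(F_x-s)^+$ is convex and nondecreasing in $x$, the function $D_x$ is nonnegative and nondecreasing in $x$. So $x_k-L_k$ is nonnegative and nondecreasing in $k$. This gives the lower bound in (10).

For the upper bound, let $w(i)=\sinh\{(k-|i|)\alpha\}/\cosh k\alpha$. Then $Aw+\Delta1_0=w$ on $|i|<k$. We claim that $D_x\le w$ on $|i|\le k$ whenever $x\le x_k$. This is trivial for $x\le0$. For $0<x\le x_k$, the function $D_x$ vanishes on $|i|\ge k$, and on $|i|<k$ induction gives

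$$D_x\le F_x-F_{x-1}\le AD_{x-1}+\Delta1_0\le w .$$

Therefore

$$\Delta(x_k-L_k)\le\sum_{|i|<k}\frac{\sinh k\alpha+\sinh(k-2|i|)\alpha}{2\cosh k\alpha}=k\tanh k\alpha .$$

Since $x_j\ge L_j$, the upper bound follows. □

Theorem 3 concerns two times. The next theorem shows that, apart from a small margin, the same bound is the only obstruction to prescribing an entire descending boundary.

**Theorem 4.** *Let $t_1,\dots,t_\ell$ be positive integers. Let $k_0,k_1,\dots$ be the sequence which equals $\ell$ for $t_\ell$ steps, then $\ell-1$ for $t_{\ell-1}$ steps, and so on, and is finally zero. For this sequence to be the optimal boundary of some horizon, it is necessary that*

$$t_k>\frac{\sinh2k\alpha}{\Delta}-1\qquad(1\le k<\ell),$$

*and it is sufficient that*

$$t_k\ge\frac{\sinh2k\alpha+k}{\Delta}\qquad(1\le k<\ell). \tag{12}$$

**Proof of necessity.** The sequence goes from $k+1$ to $k-1$ in $t_k+1$ steps. Apply Theorem 3. □

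**Proof of sufficiency.** The horizon is built backward in time. Probability is added only when it is needed to keep the boundary from exceeding its target.

Let $T=t_1+\cdots+t_\ell$. Set $q_T=1$, $q_n=0$ for $n>T$, and $W_n=B_n=0$ for $n\ge T$. For $n<T$ use (9), with $g_{n+1}=\sum_{i>n}q_i$ and

$$q_n=\max\{q_{n+1},\ B_n(k_n)/s(k_n)\}. \tag{13}$$

Since (9) is homogeneous, division by $q_0$ turns these into the quantities belonging to the horizon with $P(M>n)=q_n/q_0$.

Put $Y_n=B_n-q_ns$. This is a nonincreasing function, and $Y_n(k_n)\le0$ by (13). We prove the following for $n<T$, by backward induction:

(i) if $k_n>k_{n+1}$, then $Y_{n+1}(k_{n+1})=0$;

(ii) $Y_n(k_n)\ge Y_{n+1}(k_n)$;

(iii) $\kappa_n=k_n$, and $W_n-W_{n+1}$ is nonincreasing, positive on $[0,k_n)$ and zero from $k_n$ on.

For $n=T-1$ one has $k_n=1$, $q_n=1$ and $B_n=W_n=\Delta1_0$, so all three hold. Let $n<T-1$, and assume them at all later times before $T$.

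For (i), suppose $k_n>j=k_{n+1}$ and $Y_{n+1}(j)<0$. Level $j$ occupies the times $n+1,\dots,m-1$, where $m=n+1+t_j$. By (ii), $Y_i(j)<0$ at all these times. So (13) gives $q_i=q_{i+1}$ at each of them, and hence $\mu_{n+1}=\mu_m+t_j$.

If $j=1$, then $\mu_m=0=L_0$. If $j>1$, then $Y_m(j-1)=0$ by (i) at time $m-1$, and so (11) and (iii) give $\mu_m\ge L_{j-1}$. In either case, (12) and (10) yield

$$\mu_{n+1}\ge L_j+j/\Delta\ge x_j .$$

Lemma 2 then gives $C_{n+1}(j)\ge F_{x_j}(j)=s(j)$. This contradicts $Y_{n+1}(j)<0$, and proves (i).

For (ii) and (iii), put $k=k_n$, $\varepsilon=q_n-q_{n+1}$, and

$$H=B_n-B_{n+1}=A(W_{n+1}-W_{n+2})+\Delta q_{n+1}1_0 .$$

By (iii) at time $n+1$ and Lemma 1, $H$ is nonnegative, nonincreasing, and positive on $[0,k_{n+1}]$. Since $Y_{n+1}(k)\le0$, (13) gives $\varepsilon s(k)\le H(k)$. Thus the function

$$Y_n-Y_{n+1}=H-\varepsilon s$$

is nonincreasing and is nonnegative at $k$. This proves (ii).

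The same function is positive on $[0,k)$. If $\varepsilon>0$, this is because it is strictly decreasing. If $\varepsilon=0$, it is because $k-1\le k_{n+1}$.

Finally, $Y_{n+1}(k-1)\ge0$. This follows from (iii) at time $n+1$ when $k=k_{n+1}$, and from (i) otherwise. So on $[0,k)$ one has $Y_n>0$ and $W_n-W_{n+1}=H-\varepsilon s$. From $k$ on, both $W_n$ and $W_{n+1}$ vanish. This proves (iii). □

Table 1 evaluates the two conditions for $a=.6$ and $b=.4$, the example used in [S]. Inequality (1) requires only $t_k\ge1$.

**TABLE 1**

| Level $k$ | Necessary: $t_k\ge$ | Sufficient: $t_k\ge$ |
|---|---|---|
| 2 | 12 | 23 |
| 4 | 63 | 84 |
| 6 | 324 | 355 |
| 8 | 1,642 | 1,683 |
| 10 | 8,313 | 8,364 |

Boundaries which both rise and fall can be located by means of the expected number of remaining pairs. Put $y_k=(e^{2k\alpha}-1)/2$.

**Theorem 5.** *Let $n$ be live. If $\mu_n>x_k$, then $\kappa_n>k$. If $\mu_n\le y_k$, then $\kappa_n\le k$. Neither threshold can be improved. Consequently,*

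$$\left|\kappa_n-\frac{\log(1+\mu_n)}{2\alpha}\right|\le c(a,b), \tag{14}$$

*where the constant depends neither on $n$ nor on the distribution of $M$.*

**Proof.** The first assertion follows from Theorem 1, since $N_n\ge n+1+\mu_n$. Fixed horizons show that it is sharp.

For the second, return to the original probability measure. Stopping at $(n,k)$ earns $\Delta q_n(1+\mu_n)\tanh k\alpha$, while continuing earns at most $\Delta g_{n+1}=\Delta q_n\mu_n$. The former is at least the latter exactly when $\mu_n\le y_k$.

To see that this is sharp, let $\mu>y_k$ and, for a large integer $T$, take

$$P(M=n+1+T^2)=\mu/T^2=1-P(M=n+1). \tag{15}$$

Then $q_n=1$ and $\mu_n=\mu$. As $T\to\infty$, one has $g_{n+T}\to\mu$, and the posterior after $T$ further pairs concentrates on the true parameter. So the expected reward for testing $T$ more pairs tends to $\Delta\mu$, which exceeds the reward for stopping.

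Finally, $\kappa_n=k\ge1$ implies $y_{k-1}<\mu_n\le x_k$. By (10), both $1+y_{k-1}$ and $1+x_k$ lie between constant multiples of $e^{2k\alpha}$. Since $\kappa_n=0$ implies $\mu_n=0$, (14) follows. □

**Corollary 5.** *Let $k_0,k_1,\dots$ be positive integers, and put $u_n=e^{2\alpha k_n}$. There is an unbounded horizon of finite mean with $\sup_n|\kappa_n-k_n|<\infty$ if and only if*

$$\sum_n\frac1{u_n}=\infty\qquad\text{and}\qquad\sup_{n,t\ge0}\frac{u_n}{u_{n+t}+t}<\infty . \tag{16}$$

**Proof.** For an unbounded horizon put $m_n=1+\mu_n$. Then

$$1<m_n\le m_{n+1}+1,\qquad g_{n+1}=g_n(1-1/m_n). \tag{17}$$

Since $g_n\to0$, the series $\sum1/m_n$ diverges. Also $m_n\le m_{n+t}+t$. If $\kappa_n-k_n$ is bounded, then (14) shows that $m_n/u_n$ is bounded away from zero and infinity. This gives (16).

Conversely, assume (16) and put $m_n=\inf_{t\ge0}(u_{n+t}+t)$. Then $m_n/u_n$ is bounded away from zero and infinity, and the inequalities in (17) hold. It remains to recover a distribution from its mean residual life, in the usual way.

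Define $g_n$ by the recursion in (17), with $g_0=m_0$, and put $q_n=g_n/m_n=g_n-g_{n+1}$. Then $q_0=1$ and

$$q_{n+1}/q_n=(m_n-1)/m_{n+1}\in(0,1].$$

Also $g_n\to0$, because $\sum1/m_n=\infty$. So $q_n=P(M>n)$ for an unbounded horizon with mean $m_0$ and with $1+\mu_n=m_n$. Apply (14). □

In particular, although single upward jumps are unrestricted, no boundary stays above $(1+\varepsilon)(2\alpha)^{-1}\log n$ for all large $n$ when $\varepsilon>0$.

## 5. An exchangeable prior with no planning horizon.

The general formulation in [S] allows any exchangeable prior for $(p_1,p_2)$. The assumption in (B) that $\eta$ is known cannot simply be dropped.

**Theorem 6.** *Let the prior give equal probability to $(.6,.4)$, $(.4,.6)$, $(.02,.01)$ and $(.01,.02)$. There are a bounded horizon and a live time $n$ at which the set of stopping points differs from that of every fixed horizon.*

**Proof.** At time $n$, let $U_n$ be the state in which the treatments have produced $\lfloor n/2\rfloor+1$ and $\lfloor n/2\rfloor$ successes. Let $U_n'$ be the state in which they have produced one and zero successes. As $n\to\infty$, the posterior at $U_n$ tends to the posterior at $k=1$ for the two-point prior with $(a,b)=(.6,.4)$. The posterior at $U_n'$ tends to the corresponding one for $(a,b)=(.02,.01)$.

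By (10), the first of these priors has $x_1<10$, and it has $y_1=5/8$. The second has $x_1>76$ and $y_1=25/49$.

Take the horizon (15) with $\mu=.6$ and with $T$ large and fixed. Since $25/49<.6<5/8$, stopping is strictly better at the first limiting posterior, and continuing is strictly better at the second. For the fixed horizon $N=n+51$, that is $x=50$, both strict preferences are reversed.

For a given bounded distribution of $M-n$, the advantage of continuing is a continuous function of the posterior and does not depend on $n$. So these four strict preferences hold at $U_n$ and $U_n'$ when $n$ is large.

Finally, (4) holds for any prior, with the posterior as the state and $s_n=|E_n(p_1-p_2)|$. Here $h_n\ge0$ by Jensen's inequality, so the fixed horizon continuation regions increase with $N$. A fixed horizon which continues at $U_n'$ therefore has $N>n+51$, and it continues at $U_n$ as well. The random horizon continues at $U_n'$ and stops at $U_n$. □

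## 6. Concluding comments.

Theorem 2 determines exactly which pairs of boundary values can occur. The description of whole boundaries is less complete. For two-point priors, the conditions in Theorem 4 differ by about $k/\Delta$ steps at level $k$, and Corollary 5 allows an unspecified bounded error. An exact characterization remains open.

Theorem 6 shows that a single planning horizon need not serve all states when the overall success rate is unknown. We do not know whether a version of Theorem 1 survives if the planning horizon may depend on the total number of successes.

## References

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Bather, J. A. and Simons, G. (1985). The minimax risk for two-stage procedures in clinical trials. *J. Roy. Statist. Soc. Ser. B* **47** 466–475.

Campbell, S., Gaitsgori, G., Groenewald, R. and Karatzas, I. (2025). Grab it before it's gone: testing uncertain rewards under a stochastic deadline. arXiv:2503.06856.

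Chernoff, H. and Petkau, A. J. (1981). Sequential medical trials involving paired data. *Biometrika* **68** 119–132.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. *Sequential Analysis* **37**. arXiv:1712.05547.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Quah, J. K.-H. and Strulovici, B. (2013). Discounting, values, and decisions. *J. Political Economy* **121** 896–939.

Simons, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Ann. Statist.* **14** 954–970.

[S] Simons, G. A random horizon model for sequential clinical trials. Report, University of North Carolina.
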